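\documentclass[runningheads,a4paper]{llncs}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\usepackage{enumerate}
\usepackage{cite}

\spnewtheorem{thm}{Theorem}[section]{\bfseries}{\itshape}
\spnewtheorem{pro}[thm]{Proposition}{\bfseries}{\itshape}
\spnewtheorem{lem}[thm]{Lemma}{\bfseries}{\itshape}
\spnewtheorem{defi}[thm]{Definition}{\bfseries}{\itshape}
\spnewtheorem{rem}[thm]{Remark}{\bfseries}{\rmfamily}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Dd}{\mathcal{D}}
\newcommand{\La}{\Lambda}
\newcommand{\la}{\lambda}
\newcommand{\eps}{\varepsilon}
\newcommand{\GL}{\mathrm{GL}}
\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sgn}{sgn}

\title{Aligning CNN feature maps by warping and channel mixing:
impossibility of exact alignment and sharp channel counts for
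approximate alignment}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{~}
\authorrunning{~}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Jansson, Maydanskiy, Finnveden and Lindeberg proved that a fixed linear warp
of CNN feature maps cannot undo a scaling or a shear of the input. We prove
that this remains impossible when the warp is combined with \emph{arbitrary
non-linear mixing of the channels}, in every dimension and without any bound on
the receptive field. For affine warps and continuous mixing, it remains
impossible when both are \emph{chosen separately for each image}. We then ask
how many channels are needed to recover one CNN feature \emph{approximately}
over a set $S$ of linear transformations. For planar images and warps that fix
the origin, the answer, up to constant factors and for every $S$, is the number
$P$ of essentially different ellipses into which $S$ maps a disc. In dimension
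$N\ge 2$ it lies between $P^{1/(N-1)}$ and $P$, and both orders occur. In the
plane, warps that move the origin can save a factor $\log P$, and no more.
\end{abstract}

\section{Introduction}

A network can be made invariant to an image transformation by undoing the
transformation before any features are computed. It would often be more
convenient to undo it \emph{afterwards}, as spatial transformer networks
\cite{STN} attempt when they warp intermediate feature maps. Jansson et al.\
\cite{JMFL} showed that this is possible only in special cases. If one fixed
linear warp aligns the feature maps of all transformed images with those of the
originals, then a non-constant, continuous, translation-covariant feature
extractor with a bounded receptive field must compute invariant features. The
transformation must then have all its eigenvalues on the unit circle, and in
the plane it must be conjugate to a rotation or a reflection. The corresponding
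statement in higher dimensions is indicated there in a remark. Practical
consequences were studied in \cite{FJL}.

This result leaves three ways out. First, the alignment could \emph{mix the
channels}, as in steerable filters \cite{FA} and covariant networks. Covariant
layers are described in \cite{CGW} in the linear case and in \cite{NCWP} in the
non-linear case, for a prescribed linear action of the group on the channels.
Second, the warp could \emph{depend on the image}, as it does in a spatial
transformer. Third, one could settle for \emph{approximate} alignment over a
limited range. Approximate alignment maps have been learned from data
\cite{LV,BEFK}, and Perona \cite{Perona} showed how to compute the best linear
approximation of a family of deformed filters. Another established method is to
repeat the computation for a sampled set of transformations \cite{SSS,PL,RDM}.
To our knowledge, it has not been determined how much a general non-linear
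network can save over such sampling.

Here, we close the first two ways out and determine the cost of the third.
Theorem~\ref{thm:exact} shows that exact alignment still forces the
transformations to be orthogonal in a common basis. For approximate alignment,
let $P(S)$ be the number of essentially different ellipsoids into which a set
$S$ of linear maps takes the unit ball of $\R^N$, $N\ge2$. Let $M(S)$ be the
least number of channels from which a given non-constant CNN feature can be
recovered over $S$, to any fixed non-trivial accuracy, by channel mixing and
warps that fix the origin. Theorem~\ref{thm:count} states that
\begin{equation}\label{eq:intro}
c\,P(S)^{1/(N-1)}\le M(S)\le C\,P(S),
\end{equation}
with constants that \emph{do not depend on $S$}. The upper bound is reached by
a single convolutional layer, while the lower bound holds for all continuous
feature extractors. For planar images, depth and non-linearity therefore save
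at most a constant factor. Theorem~\ref{thm:rates} gives the exact order for
scalings, shears and general linear distortions, and shows that neither
exponent in (\ref{eq:intro}) can be improved.

Several of our tools are classical. The Borsuk--Ulam theorem was used to bound
continuous encodings from below in \cite{DHM}. For a single uniform scaling,
the obstruction to exact channel mixing is a close relative of the fact that
non-trivial factors of the shift on $[0,1]^{\Z}$ have positive mean dimension
\cite{LW,Li}. We also use covering and Kakeya-type arguments from harmonic
analysis, which are credited where they occur. What we add is the link between
alignment and the overlap of receptive fields, a selection lemma for arbitrary
families of ellipsoids, and the constructions that match it.

\section{Preliminaries}

\subsection{Images and image transformations}

An \textbf{image} is a measurable function $f:\R^N\to[-1,1]$. The set $X$ of
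images carries the $L^1_{loc}$ topology, in which it is separable and
metrizable. We write $B_r$ for the closed ball of radius $r$ about the origin,
$|E|$ for Lebesgue measure, $\|A\|$ for the operator norm and
$\langle\la,f\rangle=\int\la f$. For $A\in\GL_N=\GL_N(\R)$ and $b\in\R^N$, let
\begin{equation}
(\T_Af)(x)=f(A^{-1}x),\qquad (\Dd_bf)(x)=f(x-b),
\end{equation}
so that $\T_A\Dd_b=\Dd_{Ab}\T_A$. We also use the weak-$*$ topology that $X$
inherits from $L^\infty$. It is compact, metrizable and coarser than the
$L^1_{loc}$ topology.

\subsection{Feature extractors and CNNs}

As in \cite{JMFL}, we describe a translation-covariant operator by its output
at the origin.

\begin{defi}
A \textbf{feature extractor} with $k$ channels is an operator
$(\La f)(x)=\mu(\Dd_{-x}f)$, where the \textbf{generator} $\mu:X\to\R^k$ is
continuous. It is \textbf{non-constant} if $\mu$ is, and \textbf{semi-local} if
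there is an $r$ such that $\mu(f)$ depends only on the restriction of $f$ to
$B_r$.
\end{defi}

Continuity of the generator is the property used in the proofs of \cite{JMFL}.
It cannot be weakened to continuity of $\La$ as an operator on $L^1_{loc}$, as
the identity operator shows. Nothing is lost by working with bounded images: a
non-constant continuous generator on $L^1_{loc}$ is non-constant on the dense
subspace of bounded functions, and hence on $X$ after a rescaling of the
intensities. Semi-locality will be assumed only in
Proposition~\ref{pro:deform}.

By a \textbf{CNN} we mean a finite composition of layers with finitely many
channels. Each layer convolves its input channels with filters in $L^1$, sums
the results, adds biases and applies a continuous pointwise non-linearity.

\begin{lem}\label{lem:cnn}
The generator $\nu$ of a CNN channel is weak-$*$ continuous, and in particular
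continuous. For every $\eps>0$ there are $\eta>0$ and
$\la_1,\dots,\la_J\in C_c^\infty(\R^N)$ such that, for $f,f'\in X$,
\begin{equation}\label{eq:cnn}
\max_j|\langle\la_j,f-f'\rangle|\le\eta
\quad\Longrightarrow\quad|\nu(f)-\nu(f')|\le\eps .
\end{equation}
\end{lem}

\begin{proof}
If $f_n\to f$ weak-$*$, the convolutions in the first layer are uniformly
bounded and converge at every point. Both properties are preserved by the
non-linearities and, by dominated convergence, by later convolutions. This
proves the first claim.

Let $(\la_j)$ be a sequence in $C_c^\infty$ that is dense in $L^1$. If the
second claim failed, there would be images with
$|\langle\la_j,f_n-f_n'\rangle|\le1/n$ for $j\le n$ and
$|\nu(f_n)-\nu(f_n')|>\eps$. Along a subsequence, $f_n$ and $f_n'$ would have
the same weak-$*$ limit, contradicting the first claim.\qed
\end{proof}

\subsection{Alignment by warping and channel mixing}

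Fix a one-channel feature extractor $\Gamma$, the \emph{target}, with generator
$\nu$, and put $\osc\nu=\sup\nu-\inf\nu$.

\begin{defi}\label{def:recover}
Let $S\subset\GL_N$ and $\eps>0$. A feature extractor $\La$ with $k$ channels
\textbf{recovers $\Gamma$ over $S$} if for every $A\in S$ there are a
\textbf{warp} $\psi_A:\R^N\to\R^N$ and a \textbf{channel map}
$\rho_A:\R^N\times\R^k\to\R$ such that
\begin{equation}\label{eq:recover}
\bigl|\rho_A\bigl(x,(\La\T_Af)(\psi_A(x))\bigr)-(\Gamma f)(x)\bigr|\le\eps
\qquad\text{for all }f\in X,\ x\in\R^N.
\end{equation}
We write $M^*(S)$ for the least possible $k$, and $M(S)$ for the least possible
$k$ when all warps satisfy $\psi_A(0)=0$. The value is $\infty$ if there is no
such $k$.
\end{defi}

No regularity is required of $\psi_A$ or $\rho_A$. Clearly $M^*(S)\le M(S)$.
The warps in \cite{JMFL} are linear and so fix the origin. Aligning the feature
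maps of $\La$ itself amounts to recovering each of its own channels. Since a
constant guess has error $\frac12\osc\nu$, the range of interest is
\begin{equation}\label{eq:eps}
0<2\eps<\osc\nu .
\end{equation}
For an invertible affine map $h$, we consider the condition
\begin{equation}\label{eq:fibre}
\mu(g)=\mu(g')\quad\Longrightarrow\quad
|\nu(g\circ h)-\nu(g'\circ h)|\le2\eps\qquad(g,g'\in X).
\end{equation}

\begin{lem}\label{lem:fibre}
Let $h(y)=Ay+b$.
\begin{enumerate}[(i)]
\item If (\ref{eq:recover}) holds and $b=-\psi_A(0)$, then (\ref{eq:fibre})
holds.
\item Suppose that $\mu$ and $\nu$ are weak-$*$ continuous and that
(\ref{eq:fibre}) holds with $\eps$ in place of $2\eps$. Then (\ref{eq:recover})
holds with $\psi_A(x)=Ax-b$ and a continuous $\rho_A$ that does not depend on
$x$.
\end{enumerate}
\end{lem}

\begin{proof}
The relation $f=g\circ h$ is equivalent to $g=\Dd_b\T_Af$. At $x=0$, the
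inequality (\ref{eq:recover}) therefore reads
$|\rho_A(0,\mu(g))-\nu(g\circ h)|\le\eps$, which gives (i).

For (ii), let $z\in\mu(X)$. The values $\nu(g\circ h)$ with $\mu(g)=z$ lie
within $\eps/2$ of some number $m_z$. The set of $g$ with
$|\nu(g\circ h)-m_z|\ge\eps$ is weak-$*$ compact, so its image under $\mu$
misses an open neighbourhood $O_z$ of $z$. Finitely many $O_z$ cover the
compact set $\mu(X)$. Combining the numbers $m_z$ with a subordinate partition
of unity gives a continuous $\rho_A$ with
$|\rho_A(\mu(g))-\nu(g\circ h)|\le\eps$ for all $g$. Now take
$g=\Dd_b\T_A\Dd_{-x}f=\Dd_{b-Ax}\T_Af$.\qed
\end{proof}

\subsection{The size of a set of transformations}

For $A,A'\in\GL_N$, put $\Delta(A,A')=\max(\|A^{-1}A'\|,\|(A')^{-1}A\|)$. This
is the least $t$ such that each of the ellipsoids $AB_1$ and $A'B_1$, enlarged
by the factor $t$, contains the other. The function $\log\Delta$ is a
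pseudometric that is invariant under left multiplication.

\begin{defi}
A subset of $\GL_N$ is \textbf{separated} if $\Delta(A,A')\ge2$ for any two of
its distinct elements. The \textbf{packing number} $P(S)$ is the supremum of
the sizes of the finite separated subsets of $S$. We call $S$ \textbf{bounded}
if $\sup_{A\in S}\Delta(\Id,A)<\infty$, that is, if $S$ has compact closure in
$\GL_N$.
\end{defi}

We have $P(YS)=P(S)$ for every $Y\in\GL_N$. Moreover, \emph{$P(S)$ is finite
exactly when $S$ is bounded}. Indeed, a compact set is covered by finitely many
sets of the form $\{A:\Delta(A_0,A)<\sqrt2\}$, each of which holds at most one
element of a separated set. Conversely, every $A\in S$ satisfies
$\Delta(A_0,A)<2$ for some $A_0$ in a maximal separated subset of $S$.

\begin{lem}\label{lem:semigroup}
If $S$ is bounded and closed under multiplication, then there is an inner
product on $\R^N$ that all elements of $S$ preserve.
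\end{lem}

\begin{proof}
This is standard. The closure $\overline S$ is compact and closed under
multiplication. For $A\in\overline S$, choose a convergent subsequence
$A^{n_i}$ with $n_{i+1}-n_i\ge2$. Then $A^{n_{i+1}-n_i-1}\to A^{-1}$, so
$\overline S$, if non-empty, is a compact group. Average any inner product with
respect to its Haar measure.\qed
\end{proof}

\section{Intuition and outline of proof}

The question is how much the $k$ numbers that $\La$ stores at one position can
say about the target feature under \emph{all} the transformations in $S$. The
transformation itself is assumed to be known when the alignment is performed.

\subsection{Intuition}

\begin{enumerate}[(i)]
\item The target depends mainly on the image in some ball. After a
transformation, this part of the image occupies an ellipsoid. If $m$ of these
ellipsoids are \emph{almost disjoint}, we can paint them independently and
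obtain $m$ independently adjustable responses. No continuous map can store
these in fewer than $m$ numbers.

\item Ellipsoids can be almost disjoint even when they have the same centre. A
small disc takes up little of a large one, and thin ellipses with different
directions meet only near the origin.

\item In three or more dimensions, flat ellipsoids overlap too much for most of
them to be painted independently. A non-linear extractor can exploit this by
recording only the few large coefficients in a suitable expansion.
\end{enumerate}

\subsection{Outline of proof}

\subsubsection{Approximate case}
Lemma~\ref{lem:bu} makes (i) precise. Lemma~\ref{lem:select}, the main
geometric step, finds many almost disjoint ellipsoids in any separated family,
and Lemma~\ref{lem:planar} refines it for translated ellipses in the plane.
Lemmas~\ref{lem:bank}, \ref{lem:polar} and \ref{lem:shear} construct extractors
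that meet the resulting lower bounds.

\subsubsection{Exact case}
Exact alignments can be composed. A network that can undo $A$ can thus undo all
powers of $A$ with the same channels, and the lower bound forces these powers
to form a bounded set. To allow dependence on the input, Lemma~\ref{lem:test}
constructs one image whose alignment implies alignment of all images.

\section{Covariance and channel count in the approximate case}

We write $a\lesssim b$ for $a\le Cb$, and $a\asymp b$ if also $b\lesssim a$.
Unless stated otherwise, $C$ depends only on $N$, $\Gamma$ and $\eps$.

\subsection{Almost disjoint receptive fields need separate channels}

We call sets $E_1,\dots,E_m$ \textbf{$\delta$-disjoint} if there are pairwise
disjoint measurable sets $F_i\subset E_i$ with $|F_i|\ge(1-\delta)|E_i|$.

\begin{lem}\label{lem:bu}
Assume (\ref{eq:eps}). There are $r>0$ and $\delta\in(0,1)$, depending only on
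$\nu$ and $\eps$, with the following property. If a continuous $\mu:X\to\R^k$
satisfies (\ref{eq:fibre}) for invertible affine maps $h_1,\dots,h_m$, and the
ellipsoids $h_i(B_r)$ are $\delta$-disjoint, then $k\ge m$.
\end{lem}

\begin{proof}
Choose $u^+,u^-\in X$ with $\nu(u^+)-\nu(u^-)>2\eps$. By continuity, there are
$r$ and $\delta$ such that $\nu(f^+)-\nu(f^-)>2\eps$ whenever $f^\pm\in X$
agrees with $u^\pm$ on a subset of $B_r$ of measure at least $(1-\delta)|B_r|$.
Let $F_i\subset h_i(B_r)$ be the disjoint subsets, and for $t\in[-1,1]^m$
define the image
\begin{equation}
g_t=\sum_{i=1}^m1_{F_i}\cdot
\Bigl(\frac{1+t_i}2\,u^++\frac{1-t_i}2\,u^-\Bigr)\circ h_i^{-1}.
\end{equation}
The Borsuk--Ulam theorem \cite{Mat} states that a continuous map from the
sphere $S^{m-1}$ to $\R^k$ with $k<m$ takes the same value at some pair of
antipodal points. If $k<m$, we therefore find $t$ on the boundary of the cube
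with $\mu(g_t)=\mu(g_{-t})$. Replacing $t$ by $-t$ if necessary, we have
$t_i=1$ for some $i$. Then $g_{\pm t}\circ h_i$ agrees with $u^\pm$ on
$h_i^{-1}(F_i)$. Hence $\nu(g_t\circ h_i)-\nu(g_{-t}\circ h_i)>2\eps$, which
contradicts (\ref{eq:fibre}).\qed
\end{proof}

\subsection{Finding almost disjoint receptive fields}

The next proof uses a greedy selection in the manner of C\'ordoba and Fefferman
\cite{CF}. To show that many ellipsoids are selected, we count tuples of
points, as is done for $k$-plane transforms \cite{Christ}. The point is that a
centred ellipsoid is essentially determined by its volume and $N-1$ typical
points in it.

\begin{lem}\label{lem:select}
Let $S$ be a separated set of $n$ matrices, let $E_A=b_A+AB_r$ with arbitrary
$b_A\in\R^N$, and let $\delta\in(0,1)$. Then some $m\ge c\,n^{1/q}$ of the
$E_A$ are $\delta$-disjoint, where $c=c(N,\delta)>0$ and $q=N$. If $N\ge2$ and
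all $b_A=0$, the same holds with $q=N-1$.
\end{lem}

\begin{proof}
By rescaling, we may assume $r=1$.

\emph{Selection.} Go through the ellipsoids in order of non-decreasing volume.
Select $E$ if those selected earlier cover at most a fraction $\delta$ of it.
The $m$ selected ellipsoids are $\delta$-disjoint. Put
\begin{equation}
w=\sum_{E\text{ selected}}\frac{1_E}{|E|},\qquad
G_A=\{x\in E_A:\ w(x)\ge1/|E_A|\}.
\end{equation}
Then $\int w=m$, and $|G_A|\ge\delta|E_A|$ for every $A\in S$. Indeed, $E_A$ is
either selected, or has more than a fraction $\delta$ covered by selected
ellipsoids of no larger volume.

\emph{Typical tuples.} For $\mathbf x=(x_1,\dots,x_q)\in(\R^N)^q$, put
$z_j=x_j-x_N$ for $1\le j\le N-1$, where $x_N=0$ in the case $q=N-1$. Define
$\omega=\omega(\mathbf x)\in\R^N$ by
$\langle\omega,e\rangle=\det(z_1,\dots,z_{N-1},e)$ for all $e$. (For $N=1$ this
means $\omega=1$.) Call $\mathbf x\in E_A^q$ \emph{typical} for $A$ if
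\begin{equation}\label{eq:typical}
|\omega|\ge\tau\,|\det A|\,\|A^{-1}\| .
\end{equation}
Choose unit vectors $e',e$ with $A^{-1}e'=\|A^{-1}\|e$. Then
\[
|\omega|\ge|\langle\omega,e'\rangle|
=|\det A|\,\|A^{-1}\|\,\bigl|\det(A^{-1}z_1,\dots,A^{-1}z_{N-1},e)\bigr|.
\]
If $\mathbf x$ is uniformly distributed in $E_A^q$, the points
$A^{-1}(x_j-b_A)$, $j\le q$, are independent and uniform in $B_1$. The last
factor above is then almost surely positive, and by orthogonal invariance its
distribution does not depend on $A$. We can thus fix
$\tau=\tau(N,\delta)\in(0,\frac12)$ such that at most a fraction $\delta^q/2$
of $E_A^q$ is not typical. The set $Z_A$ of typical tuples in $G_A^q$ satisfies
\begin{equation}\label{eq:ZA}
|Z_A|\ge\tfrac12\delta^q|E_A|^q .
\end{equation}

\emph{Counting.} Fix $\mathbf x$ with $\omega\ne0$ and $l\in\Z$. Let $Y$ be the
matrix with columns $z_1,\dots,z_{N-1},2^l\omega/|\omega|^2$, so that
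$\det Y=2^l$. Suppose that $\mathbf x\in Z_A$ and $2^l\le|\det A|<2^{l+1}$. The
first $N-1$ columns of $A^{-1}Y$ have length at most $2$, the last has length
at most $1/\tau$ by (\ref{eq:typical}), and $|\det(A^{-1}Y)|\ge\frac12$. Hence
$A\in YK$ for a compact set $K\subset\GL_N$ that depends only on $N$ and
$\tau$. Since $S$ is separated, there are at most $P(K)$ such $A$ for each $l$.
Summing a geometric series over $l$, we obtain, for every $\mathbf x$ that lies
in some $Z_A$,
\[
\sum_{A:\,\mathbf x\in Z_A}|E_A|^{-q}
\le3P(K)\max_{A:\,\mathbf x\in Z_A}|E_A|^{-q}
\le3P(K)\prod_{j=1}^qw(x_j).
\]
The last step uses $Z_A\subset G_A^q$. Integrating over $\mathbf x$ and using
(\ref{eq:ZA}) gives $\frac12\delta^qn\le3P(K)\,m^q$.\qed
\end{proof}

Thus, a separated family of centred ellipses in the plane contains an almost
disjoint subfamily of \emph{proportional} size. Moving the ellipses costs at
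most a logarithm:

\begin{lem}\label{lem:planar}
For $N=2$ and arbitrary $b_A$, the conclusion of Lemma~\ref{lem:select} holds
with $m\ge c(\delta)\,n/\log(2n)$.
\end{lem}

We prove this in Appendix~\ref{app:planar}.

\subsection{Linear filter banks}

In this subsection and the next, $\Gamma$ is a CNN channel. We take
$\eta,\la_1,\dots,\la_J$ from Lemma~\ref{lem:cnn} and fix $s\ge1$ such that all
$\la_j$ are supported in $B_s$.

Put $\la^A=|\det A|^{-1}\la\circ A^{-1}$. The map $\la\mapsto\la^A$ is an
isometry of $L^1$, and we have $(\la^Y)^A=\la^{AY}$ and
$\langle\la,g\circ A\rangle=\langle\la^A,g\rangle$. Consider the single
convolutional layer with generator $\mu(g)=(\langle\phi_i,g\rangle)_{i\le k}$,
where $\phi_i\in L^1$, and suppose that
\begin{equation}\label{eq:span}
\operatorname{dist}_{L^1}\bigl(\la_j^A,\operatorname{span}(\phi_1,\dots,\phi_k)
\bigr)\le\eta/2\qquad\text{for all }j\le J,\ A\in S.
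\end{equation}
Then $\mu(g)=\mu(g')$ implies $|\langle\la_j^A,g-g'\rangle|\le\eta$. By
(\ref{eq:cnn}) and Lemma~\ref{lem:fibre}(ii), it follows that $M(S)\le k$.

Our first construction is the familiar sampling of the transformations.

\begin{lem}\label{lem:bank}
For every bounded $S$ we have $M(S)\lesssim P(S)$.
\end{lem}

\begin{proof}
Let $\{A_i\}$ be a maximal separated subset of $S$ and let
$K=\{Y:\Delta(\Id,Y)\le2\}$. Then $S\subset\bigcup_iA_iK$. The set
$\{\la_j^Y:j\le J,\ Y\in K\}$ is compact in $L^1$ and does not depend on $S$.
Take a finite $\eta/2$-net in it. The filters $\phi^{A_i}$, with $\phi$ in this
net, satisfy (\ref{eq:span}).\qed
\end{proof}

For the full range of distortions we use a polar grid instead.

\begin{lem}\label{lem:polar}
Let $N\ge2$, $R\ge2$ and $S_R=\{A:\|A\|\le R,\ \|A^{-1}\|\le R\}$. Then
$M(S_R)\lesssim R^{2(N-1)}$.
\end{lem}

\begin{proof}
Let $L$ be a common Lipschitz constant of the $\la_j$, and fix $\gamma\in(0,1)$
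with $3\gamma sL|B_{4s}|\le\eta/2$. Put $t_i=(1+\gamma)^i\gamma/R$. One cell of
the grid is the ball $|x|<t_0$. For each $i\ge0$ with $t_i\le sR$, partition
the unit sphere into $\lesssim(t_iR)^{N-1}$ sets of diameter at most
$\gamma/(t_iR)$, and cut the shell $t_i\le|x|<t_{i+1}$ into the corresponding
cells. The cells cover $B_{sR}$, and a geometric series shows that there are
$\lesssim R^{2(N-1)}$ of them. Their indicator functions are our filters.

Let $A\in S_R$, let $x\in AB_s\subset B_{sR}$, and let $x'$ be in the same cell
as $x$. In a shell, the ratio $\alpha=|x'|/|x|$ satisfies $|\alpha-1|\le\gamma$
and $|x'-\alpha x|\le2\gamma/R$. In the central cell these inequalities hold
with $\alpha=1$. Hence
\[
|A^{-1}(x'-x)|\le\gamma s+2\gamma\le3\gamma s .
\]
The cells that meet $AB_s$ thus lie in $AB_{4s}$, and on each of them $\la_j^A$
differs from a constant by at most $3\gamma sL/|\det A|$. Outside these cells
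$\la_j^A$ vanishes. This gives (\ref{eq:span}).\qed
\end{proof}

\subsection{Non-linear channels for shears}

Let $N\ge2$, write $y=(y',y_N)$, and consider the translated shears
\begin{equation}
h_{v,b}(y)=(y',\ y_N+\langle v,y'\rangle+b),\qquad v\in\R^{N-1},\ b\in\R .
\end{equation}
Put $Q=[-s,s]^N$. We show that the number of channels is bounded in terms of
the \emph{volume} that the sheared receptive fields occupy, however many of
them there are. The proof combines the Plancherel formula for the Radon
transform with thresholding, as in non-linear approximation \cite{DKLT}, and
with the Vandermonde encoding of sparse vectors \cite{FR}.

\begin{lem}\label{lem:shear}
For every bounded measurable $\Omega\subset\R^N$ there is a weak-$*$ continuous
$\mu:X\to\R^k$, with $k\lesssim|\Omega|$, such that $\mu(g)=\mu(g')$ implies
$|\nu(g\circ h_{v,b})-\nu(g'\circ h_{v,b})|\le\eps$ whenever
$h_{v,b}(Q)\subset\Omega$.
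\end{lem}

\begin{proof}
By (\ref{eq:cnn}), it suffices to treat one filter $\la=\la_j$ at a time and to
construct $\lesssim|\Omega|$ channels for which $\mu(g)=\mu(g')$ implies
$\|\Phi^g-\Phi^{g'}\|_\infty\le\eta$, where
\[
\Phi^g(v,b)=\langle\la,(g1_\Omega)\circ h_{v,b}\rangle .
\]

\emph{Frequency bands.} Let a hat denote the Fourier transform in the last
variable, and put $a=\overline{\hat\la}\cdot\widehat{g1_\Omega}$, which lies in
$L^1\cap L^2$. By Parseval's formula, $\Phi^g=\sum_{l\in\Z}\Phi_l$, where
\[
\Phi_l(v,b)=\int_{2^{l-1}\le|\xi|<2^l}\int_{\R^{N-1}}
a(y',\xi)\,e^{2\pi i\xi(\langle v,y'\rangle+b)}\,dy'\,d\xi .
\]
Each $\Phi_l$ is real and continuous. The substitution $\zeta=\xi y'$ shows
that the Fourier transform of $\Phi_l$ in all $N$ variables is
$|\xi|^{1-N}a(\zeta/\xi,\xi)$ on the band and zero elsewhere. It is supported
in $[-s2^l,s2^l]^N$. Since $|\hat\la|\lesssim\min(1,|\xi|^{-1})$ and
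$\|g1_\Omega\|_2^2\le|\Omega|$, we get
\begin{equation}\label{eq:band}
\|\Phi_l\|_2^2=\iint_{2^{l-1}\le|\xi|<2^l}\frac{|a|^2}{|\xi|^{N-1}}\,dy'\,d\xi
\lesssim2^{-l(N-1)}\min(1,2^{-2l})\,|\Omega| .
\end{equation}

\emph{Sampling.} Suppose that $G\in L^2(\R^N)$ is continuous and has its
Fourier transform supported in $[-\frac14,\frac14]^N$. Then
\begin{equation}\label{eq:sampling}
\sum_{p\in\Z^N}|G(p)|^2=\|G\|_2^2,\qquad
\|G\|_\infty\lesssim\sup_{p\in\Z^N}|G(p)| .
\end{equation}
The identity follows by expanding the Fourier transform in a Fourier series on
$[-\frac12,\frac12]^N$. Multiplying this series by a smooth cut-off gives
$G=\sum_pG(p)\chi(\cdot-p)$ for a fixed Schwartz function $\chi$, and hence the
inequality.

We apply (\ref{eq:sampling}) to $\Phi_l(\sigma_l\,\cdot)$, with
$\sigma_l=2^{-l}/(4s)$. By (\ref{eq:band}),
\[
\sum_p|\Phi_l(\sigma_lp)|^2=\sigma_l^{-N}\|\Phi_l\|_2^2
\lesssim2^{-|l|}|\Omega|.
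\]
List the numbers $2^{|l|/4}\Phi_l(\sigma_lp)$, for $l\in\Z$ and $p\in\Z^N$, in
a fixed order as $c_1(g),c_2(g),\dots$. They are linear in $g$. Summing over
$l$, we find constants $C_1,C_2$, depending only on $N$, $s$ and $\la$, such
that
\begin{equation}\label{eq:coef}
\sum_mc_m(g)^2\le C_1|\Omega|,\qquad
\|\Phi^g-\Phi^{g'}\|_\infty\le C_2\sup_m|c_m(g)-c_m(g')| .
\end{equation}

\emph{Encoding.} Let $\beta=\eta/(2C_2)$ and
$\theta(t)=\sgn(t)\max(|t|-\beta,0)$. By (\ref{eq:coef}), at most
$n=\lfloor C_1|\Omega|/\beta^2\rfloor$ of the numbers $\theta(c_m(g))$ are
non-zero. Define
\begin{equation}
\mu_i(g)=\sum_{m\ge1}2^{-im}\,\theta(c_m(g)),\qquad i=1,\dots,2n .
\end{equation}
Each $c_m$ is integration against a function in
$L^2(\Omega)\subset L^1(\Omega)$, and the series converges uniformly on $X$. So
$\mu$ is weak-$*$ continuous.

Suppose that $\mu(g)=\mu(g')$. The sequence $\theta(c_m(g))-\theta(c_m(g'))$
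has at most $2n$ non-zero terms, and any $2n$ columns of the matrix $(2^{-im})$
are linearly independent by Vandermonde's determinant. The sequence is
therefore zero. Hence $|c_m(g)-c_m(g')|\le2\beta$ for all $m$, and
(\ref{eq:coef}) gives $\|\Phi^g-\Phi^{g'}\|_\infty\le\eta$.\qed
\end{proof}

In the plane, the volume can be reduced by translating the sheared squares so
that they form a Besicovitch set.

\begin{lem}\label{lem:besicovitch}
Let $N=2$ and $R\ge2$. There are numbers $b_v$ and a bounded measurable set
$\Omega$ with $|\Omega|\lesssim R/\log R$, such that
$h_{v,b_v}(Q)\subset\Omega$ for all $v\in[0,R]$.
\end{lem}

This is classical. Appendix~\ref{app:besicovitch} contains a short proof, along
the lines of Keich \cite{Keich}.

\subsection{Conclusions in the approximate case}

We can now bound the number of channels for an arbitrary set of
transformations.

\begin{thm}\label{thm:count}
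Let $\Gamma$ be a one-channel feature extractor and let $\eps$ satisfy
(\ref{eq:eps}). If $S\subset\GL_N$ is unbounded, then $M(S)=M^*(S)=\infty$. If
$S$ is bounded and non-empty, the following hold with constants independent of
$S$.
\begin{enumerate}[(i)]
\item $M^*(S)\gtrsim P(S)^{1/N}$.
\item If $N\ge2$, then $M(S)\gtrsim P(S)^{1/(N-1)}$.
\item If $N=2$, then $M^*(S)\gtrsim P(S)/\log(2P(S))$.
\item If $\Gamma$ is a CNN channel, then $M^*(S)\le M(S)\lesssim P(S)$.
\end{enumerate}
In particular, $M(S)\asymp P(S)$ for every non-constant CNN channel when
$N\le2$.
\end{thm}

\begin{proof}
Suppose that $\La$ recovers $\Gamma$ over $S$ with $k$ channels. By
Lemma~\ref{lem:fibre}(i), condition (\ref{eq:fibre}) holds for the maps
$y\mapsto Ay+b_A$, where $A\in S$ and $b_A=-\psi_A(0)$. Take $r$ and $\delta$
from Lemma~\ref{lem:bu}, and consider a separated subset of $S$ of size $n$.
Lemmas~\ref{lem:select} and \ref{lem:bu} give $k\gtrsim n^{1/N}$. This proves
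(i) and the statement about unbounded sets. The centred case of
Lemma~\ref{lem:select} gives (ii) in the same way, and Lemma~\ref{lem:planar}
gives (iii). Part (iv) is Lemma~\ref{lem:bank}.\qed
\end{proof}

Thus, over an unbounded set of transformations, no finite number of channels
gives a smaller worst-case error than \emph{ignoring the image and guessing a
constant}. For the most common bounded sets we obtain the exact order.

\begin{thm}\label{thm:rates}
Let $\Gamma$ be a CNN channel, let $\eps$ satisfy (\ref{eq:eps}), and let
$R\ge2$.
\begin{enumerate}[(i)]
\item For the scalings $S=\{t\Id:1\le t\le R\}$,
\[ M^*(S)\asymp M(S)\asymp P(S)\asymp\log R .\]
\item For $N\ge2$ and the shears $S=\{h_{v,0}:v\in[0,R]^{N-1}\}$,
\[ P(S)\asymp R^{N-1}\qquad\text{and}\qquad M(S)\asymp R .\]
If $N=2$, then $M^*(S)\asymp R/\log R$.
\item For $N\ge2$ and $S_R=\{A:\|A\|\le R,\ \|A^{-1}\|\le R\}$,
\[ M(S_R)\asymp R^{2(N-1)} .\]
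\end{enumerate}
In particular, parts (ii), (iii) and (iv) of Theorem~\ref{thm:count} are sharp.
\end{thm}

\begin{proof}
Take $r$ and $\delta$ from Lemma~\ref{lem:bu}.

(i) Here $P(S)=1+\lfloor\log_2R\rfloor$, which gives the upper bounds. Put
$t=1+1/\delta$. Balls with radii $rt^i$, $0\le i\le\log_tR$, and arbitrary
centres are $\delta$-disjoint, since the smaller ones cover at most a fraction
$1/(t^N-1)\le\delta$ of each. Lemmas~\ref{lem:fibre}(i) and \ref{lem:bu} give
$M^*(S)\gtrsim\log R$.

(ii) We have $|v-v'|\le\Delta(h_{v,0},h_{v',0})\le1+|v-v'|$, so
$P(S)\asymp R^{N-1}$. The lower bounds follow from Theorem~\ref{thm:count}. The
sets $h_{v,0}(Q)$ all lie in one box of volume $\lesssim R$, so
Lemmas~\ref{lem:shear} and \ref{lem:fibre}(ii) give $M(S)\lesssim R$. For
$N=2$, the same lemmas applied to the set of Lemma~\ref{lem:besicovitch} give
$M^*(S)\lesssim R/\log R$.

(iii) The upper bound is Lemma~\ref{lem:polar}. For a unit vector $e$, let
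$A_e\in S_R$ multiply $e$ by $R$ and $e^\perp$ by $1/R$. For a sufficiently
small $\tau=\tau(N,\delta)>0$, the set
\[
F_e=\{x\in A_eB_r:\ |\langle x,e\rangle|\ge\tau rR\}
\]
fills at least a fraction $1-\delta$ of $A_eB_r$. Its points make an angle of
at most $1/(\tau R^2)$ with the line $\R e$. There are $\gtrsim R^{2(N-1)}$
lines through the origin with mutual angles greater than $2/(\tau R^2)$, and
the corresponding sets $F_e$ are disjoint. Lemmas~\ref{lem:fibre}(i) and
\ref{lem:bu} complete the proof.\qed
\end{proof}

\section{Covariance and invariance in the exact case}

We now return to the question of \cite{JMFL}, in which all channels of $\La$
are to be aligned exactly.

\subsection{One image tests all affine warps}

A spatial transformer chooses its affine warp after seeing the input. The
following lemma shows that this freedom does not help.

\begin{lem}\label{lem:test}
There is an image $f_*\in X$, depending only on $N$, with the following
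property. Let $\La$ be a non-constant feature extractor with $k$ channels and
let $A\in\GL_N$. Suppose that
\begin{equation}\label{eq:test}
\rho\circ(\La\T_Af_*)\circ\psi=\La f_*
\end{equation}
for an affine map $\psi$ and a continuous map $\rho:\R^k\to\R^k$. Then
$\psi(x)=A(x+b)$ for some $b$, and $\mu(u)=\rho(\mu(\T_A\Dd_{-b}u))$ for all
$u\in X$.
\end{lem}

\begin{proof}
Choose compactly supported images $u_n$ and unit vectors $e_n$ such that every
point of $X\times S^{N-1}$ is the limit of a subsequence of $(u_n,e_n)$. Choose
radii $R_n\ge1$ with $R_{n+1}\ge4nR_n$ such that $u_n$ is supported in
$B_{R_n/(2n)}$. Put $p_n=R_ne_n$ and
\[
f_*=\sum_{n\ge1}\Dd_{p_n}u_n .
\]
The terms have disjoint supports, so $f_*\in X$. The $n$th term is supported
within distance $o(R_n)$ of $p_n$, the earlier terms within distance $o(R_n)$
of the origin, and the later terms in $|x|\ge2nR_n$. Along a subsequence with
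$(u_n,e_n)\to(u,e)$, we therefore have $\Dd_{-p_n}f_*\to u$. We also have
\begin{equation}\label{eq:empty}
\Dd_{-q_n}f_*\to0\quad\text{whenever}\quad q_n/R_n\to z\notin\{0,e\},
\end{equation}
since the distance from $q_n$ to the support of $f_*$ then tends to infinity.

Write $\psi(x)=A(Gx+b)$ with a matrix $G$. At $x=p_n$, equation (\ref{eq:test})
reads
\begin{equation}\label{eq:test2}
\rho\bigl(\mu(\T_A\Dd_{-Gp_n-b}f_*)\bigr)=\mu(\Dd_{-p_n}f_*).
\end{equation}
If $G=0$, the left side does not depend on $n$, and taking limits shows that
$\mu$ is constant. If $G\notin\{0,\Id\}$, choose a unit vector $e$ outside the
two proper subspaces $\ker G$ and $\ker(G-\Id)$. For any $u\in X$, pass to a
subsequence with $(u_n,e_n)\to(u,e)$ and use (\ref{eq:empty}) with $z=Ge$. This
gives $\mu(u)=\rho(\mu(0))$, so $\mu$ is again constant. Hence $G=\Id$, and
taking limits in (\ref{eq:test2}) proves the last claim.\qed
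\end{proof}

\subsection{Arbitrary input-dependent deformations}

For semi-local extractors, the input-dependent warp need not be affine, or even
continuous. We use the idea from \cite{JMFL} of squeezing an image onto a thin
set.

\begin{pro}\label{pro:deform}
Let $\La$ be a non-constant semi-local feature extractor with $k$ channels, and
let $H\subset\GL_N$ be a group. Suppose that for every $A\in H$ there is a map
$\rho_A:\R^k\to\R^k$ such that, for every $f\in X$,
\begin{equation}\label{eq:deform}
\rho_A\circ(\La\T_Af)\circ\psi_{A,f}=\La f
\end{equation}
for some surjective map $\psi_{A,f}:\R^N\to\R^N$. Then $H$ preserves an inner
product.
\end{pro}

\begin{proof}
Let $r$ be the radius of semi-locality, and fix $f\in X$ and $A\in H$. By
(\ref{eq:deform}) at the origin, $\mu(f)=\rho_A(\mu(g))$ for some translate $g$
of $\T_Af$. Put $f'=(g1_{B_r})\circ A$, so that $(\La\T_Af')(0)=\mu(g)$. Choose
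$x$ with $\psi_{A,f'}(x)=0$. Then (\ref{eq:deform}), applied to $f'$, gives
\[
\mu(f)=\rho_A(\mu(g))=\mu(\Dd_{-x}f').
\]
The image $\Dd_{-x}f'$ is supported in a translate of $A^{-1}B_r$, and hence in
a slab of width $2r/\|A\|$. If $\|A\|$ were unbounded on $H$, a sequence of
such images would tend to $0$ in $X$, and we would get $\mu(f)=\mu(0)$ for
every $f$. So $\|A\|$ is bounded on $H$. As $H$ is a group, it is bounded, and
Lemma~\ref{lem:semigroup} applies.\qed
\end{proof}

\subsection{Conclusions in the exact case}

\begin{thm}\label{thm:exact}
Let $\La$ be a non-constant feature extractor with $k$ channels. There is an
inner product on $\R^N$ that is preserved by every $A\in\GL_N$ for which at
least one of the following holds.
\begin{enumerate}[(i)]
\item There are maps $\psi:\R^N\to\R^N$ and $\rho:\R^N\times\R^k\to\R^k$, with
no regularity assumed, such that
$\rho(x,(\La\T_Af)(\psi(x)))=(\La f)(x)$ for all $f$ and $x$.
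\item For every $f\in X$, or just for $f=f_*$, there are an affine map $\psi_f$
and a continuous map $\rho_f:\R^k\to\R^k$ such that
$\rho_f\circ(\La\T_Af)\circ\psi_f=\La f$.
\end{enumerate}
Conversely, for every inner product there is a non-constant CNN for which (i)
and (ii) hold for all $A$ that preserve it.
\end{thm}

\begin{proof}
Consider the invertible affine maps $h$ for which
\begin{equation}\label{eq:exactfibre}
\mu(g)=\mu(g')\quad\Longrightarrow\quad\mu(g\circ h)=\mu(g'\circ h),
\end{equation}
and let $S$ be the set of their linear parts. Condition (\ref{eq:exactfibre})
is preserved under composition, so $S$ is closed under multiplication.

If (i) holds, then taking $x=0$ gives $\mu(g\circ h)=\rho(0,\mu(g))$ with
$h(y)=Ay-\psi(0)$. If (ii) holds, then Lemma~\ref{lem:test} gives
$\mu(g\circ h)=\rho_{f_*}(\mu(g))$ with $h(y)=A(y-b)$. In both cases $A\in S$.

Let $\nu$ be a non-constant component of $\mu$, and let $\eps$ satisfy
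(\ref{eq:eps}). Then (\ref{eq:exactfibre}) implies (\ref{eq:fibre}), so
Lemmas~\ref{lem:select} and \ref{lem:bu} give $P(S)\lesssim k^N$. Hence $S$ is
bounded, and Lemma~\ref{lem:semigroup} provides the inner product.

For the converse, let $\La$ be convolution with the indicator function of the
unit ball of the inner product. If $A$ preserves this ball, then $|\det A|=1$
and $(\La\T_Af)(Ax)=(\La f)(x)$.\qed
\end{proof}

The setting of \cite{JMFL} is the case of (ii) in which $\La$ is semi-local,
$\rho_f$ is the identity and $\psi_f$ is one fixed linear map.
Lemma~\ref{lem:test} then gives $\psi_f=A$ and $\mu\circ\T_A=\mu$, and
Theorem~\ref{thm:exact} shows that $A$ is conjugate to an orthogonal matrix.

\begin{rem}
It is essential that each output value is computed from \emph{one position} of
the feature map. For $N=1$ and $(\La f)(x)=\int_x^{x+1}f$, a magnification by
two is undone by reading two positions:
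$(\La f)(x)=\frac12(\La\T_2f)(2x)+\frac12(\La\T_2f)(2x+1)$.
\end{rem}

\section{Summary and conclusions}

The obstruction found in \cite{JMFL} does not depend on the alignment being
purely spatial, on the receptive fields being bounded, or on the affine warp
being fixed in advance. With finitely many continuous channels, warping and
channel mixing in the sense of Theorem~\ref{thm:exact} can undo only
transformations that are \emph{orthogonal in a common basis}.

Approximate recovery of a CNN feature is possible precisely over bounded sets
of transformations. For planar images and warps that fix the origin, its cost
is proportional to the number of essentially different receptive field shapes.
This is of order $\log R$ for scalings, $R$ for shears and $R^2$ for general
linear distortions of size up to $R$. In higher dimensions, non-linear channels
can do much better than sampling the transformations, and $P^{1/(N-1)}$ is the
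exact limit of this gain.

All these results concern the worst case over images in a continuous model, and
a restricted class of images may need fewer channels. We have not determined
the dependence of the constants on $\eps$, or the best exponent in
Theorem~\ref{thm:count}(i) for $N\ge3$.

\appendix
\section{Appendix}

\subsection{Proof of the selection lemma for translated ellipses}
\label{app:planar}

We prove Lemma~\ref{lem:planar} by extending C\'ordoba's overlap estimate for
tubes \cite{Cordoba} to ellipses of varying area and eccentricity. Implied
constants in this subsection are absolute, and we may assume $r=1$. Put
\[
W(A,A')=\frac{|E_A\cap E_{A'}|}{\max(|E_A|,|E_{A'}|)} .
\]
We first show that, for an absolute constant $C_0\ge1$,
\begin{equation}\label{eq:energy}
\sum_{\{A,A'\}\subset S,\ A\ne A'}W(A,A')\le C_0\,n\log(2n).
\end{equation}

Fix $A$. Let $a_1\ge a_2$ be the semi-axes of $E_A$, and put $d=a_1a_2$ and
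$\kappa=a_1/a_2$. Primes denote the same quantities for $A'$. Let
$\varphi'\in[-\frac\pi2,\frac\pi2]$ be the angle from the long axis of $E_A$ to
that of $E_{A'}$, where any axis may be used for a disc. The ellipses lie in
strips of widths $2a_2$ and $2a_2'$ along these axes, and $E_{A'}$ has diameter
$2a_1'$. Hence
\begin{equation}\label{eq:overlap}
|E_A\cap E_{A'}|\le4a_2\min\Bigl(a_1',\frac{a_2'}{|\sin\varphi'|}\Bigr)
=4\sqrt{\frac{dd'\kappa'}{\kappa}}\,
\min\Bigl(1,\frac1{\kappa'|\sin\varphi'|}\Bigr).
\end{equation}
Sort the matrices $A'$ into classes according to the integers
\[
i=\lfloor\log_2d'\rfloor,\qquad j=\lfloor\log_2\kappa'\rfloor,\qquad
l=\lfloor2^j\varphi'\rfloor .
\]
If $A'$ and $A''$ are in the same class, then $(A')^{-1}A''$ equals, up to
orthogonal factors, $\diag(1/a_1',1/a_2')\,U\diag(a_1'',a_2'')$, where $U$ is a
rotation by an angle of at most $2^{-j}$. Corresponding semi-axes differ by a
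factor of at most $2$, so all entries of this matrix are at most $4$ in
absolute value. By symmetry, $\Delta(A',A'')\le8$. Since $S$ is separated, each
class has $\lesssim1$ elements.

Let $i_0,j_0$ be the first two indices of $A$ itself. By (\ref{eq:overlap}),
\[
W(A,A')\lesssim\frac{2^{-|i-i_0|/2}\,2^{-(j_0-j)/2}}{1+|l|}.
\]
For fixed $i$ and $j$, at most $n$ values of $l$ occur, and the sum of
$1/(1+|l|)$ over them is $\lesssim\log(2n)$. Summing over $i$ and over
$j\le j_0$ gives $\sum_{A':\,\kappa'\le\kappa}W(A,A')\lesssim\log(2n)$. Summing
over $A$ proves (\ref{eq:energy}).

Now keep each ellipse independently with probability
$p=\delta/(2C_0\log(2n))$. Order the kept ellipses by non-decreasing area, and
discard each one that has more than a fraction $\delta$ covered by its
predecessors. The remaining ellipses are $\delta$-disjoint. The number
discarded is at most $\delta^{-1}$ times the sum of $W$ over the kept pairs. By
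(\ref{eq:energy}), the expected number remaining is at least
\[
pn-\delta^{-1}p^2C_0\,n\log(2n)=pn/2 .
\]
Some outcome attains this value, which proves the lemma.\qed

\subsection{Proof that sheared squares fit into a small set}
\label{app:besicovitch}

We prove Lemma~\ref{lem:besicovitch}. Choose $n$ with $2^{n-1}\le R<2^n$, and
put $t_i=-s+2si/n$ for $0\le i\le n$. For $v\in[0,R]$, write
$\lfloor v\rfloor=\sum_{i=0}^{n-1}d_i2^i$ with $d_i\in\{0,1\}$, and set
$b_v=-\sum_id_i2^it_i$. For $y\in Q$, the second coordinate of $h_{v,b_v}(y)$
differs by at most $2s$ from
\[
\sum_{i=0}^{n-1}d_i2^i(y_1-t_i).
\]
If $y_1\in[t_j,t_{j+1}]$, the terms with $i<j$ contribute at most
$\sum_{i<j}2^i\cdot2s(j+1-i)/n\le6s2^j/n$ in absolute value. The remaining
digits can be chosen in $2^{n-j}$ ways. Over $[t_j,t_{j+1}]$, all the sets
$h_{v,b_v}(Q)$ are therefore covered by $2^{n-j}$ parallelograms of vertical
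height $12s2^j/n+4s$. The union $\Omega$ of these parallelograms satisfies
\[
|\Omega|\le\sum_{j=0}^{n-1}\frac{2s}n\,2^{n-j}
\Bigl(\frac{12s2^j}n+4s\Bigr)\le\frac{40s^2\,2^n}n\lesssim\frac R{\log R},
\]
as required.\qed

\end{document}
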